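\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}

\title{A Short Proof of False Discovery Rate Control for Binary Feature Selection via Knockoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff methods select variables by comparing each feature with a synthetic control. Xie and Chan (2018) constructed such controls for binary features with a known distribution, and their main theorem states that the resulting selection controls the false discovery rate (FDR) in finite samples, however the response depends on the features. We give a short, self-contained proof of this theorem. Reversing the sign of one null statistic moves the ``$+1$'' in the knockoff threshold from the numerator to the denominator. As a result, the FDR is exactly the expectation of a ratio that is at most the target level by definition. The proof needs neither a martingale nor a comparison of leave-one-out thresholds. We also shorten the power analysis for linear models, and replace its assumption on the number of selected features by the condition that there are at least $1/q$ signals, where $q$ is the target level.
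\end{abstract}

\section{Introduction}
When a regression problem has many candidate features, one wants to report the relevant ones while keeping the expected fraction of false reports below a level $q$. \citet{barber15} introduced the Knockoff filter to do this in Gaussian linear models. \citet{candes18} developed its Model-X version, in which the law of the features is known and the law of the response is arbitrary. \citet{xie18} built Model-X knockoffs for Ising and multivariate Bernoulli features from the mixed parametrization of \citet{glonek96}. Their main result, Theorem 1, is finite-sample FDR control. Adapting an argument of \citet{fan20}, they also studied the power of the procedure.

The proof of that theorem in \citet{xie18} is brief because its steps are carried out elsewhere. Exchangeability of the construction is left to the reader, the symmetry of the null signs is taken from \citet{candes18}, and the passage from symmetry to FDR control is taken from \citet{barber15}.

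The last step is the substantial one, and it has two standard proofs. Both first bound the false discovery proportion by $qV^+/(1+V^-)$, where $V^+$ and $V^-$ count the positive and negative null statistics beyond the threshold, and then show that $V^+/(1+V^-)$ has mean at most one. \citet{barber15} order the statistics, construct a backward supermartingale, apply optional stopping and evaluate a binomial expectation; see \citet{hemerik26} for a recent account. The leave-one-out proof of \citet{barber20}, used recently by \citet{zhang26}, is the simplest we know and the closest to ours. It attaches to each feature $j$ the threshold $T_j$ obtained by making the $j$th statistic positive, and reverses one null sign at a time. The resulting terms have different denominators. To add them, it proves a further lemma, that $T_j=T_k$ whenever the $j$th and $k$th statistics are both at most $-\min(T_j,T_k)$.

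We keep the idea of reversing one sign, which is due to \citet{barber20} and which \citet{soloff26} also uses, for a different filter and error rate. We apply it to the false discovery proportion itself and compute the outcome exactly. Every term then has the same explicit threshold and the same denominator. The intermediate ratio, the thresholds $T_j$ and the lemma comparing them all become unnecessary.

\textbf{Our contributions.} In this paper we
\begin{enumerate}
\item prove Theorem 1 of \citet{xie18} in full, including the exchangeability of the construction, without quoting any result on knockoffs or on parametrizations;
\item obtain from the same proof an exact formula for the FDR, which we have not seen stated before;
\item replace the case analysis in the power proof by a count at one fixed threshold, which needs no assumption on the size of the selected set.
\end{enumerate}

\section{Preliminaries}
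\subsection{Model-X Knockoff}\label{sec:mx}
We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\ldots,X_p)$. Feature $j$ is \emph{null} if $Y$ is independent of $X_j$ given the other features, as happens in a generalized linear model when $\beta_j=0$. Let $\cS$ be the set of non-null features. A selected set $\hS$ has
\[
\fdr=\mean\left[\frac{|\hS\setminus\cS|}{|\hS|}\right],
\]
with the convention $0/0=0$ throughout.

Each observation is given a knockoff vector $\tilde X$. Write $X^*=(X,\tilde X)$, and let $\mathbf X^*$ be the $n\times 2p$ matrix with these rows. From $\mathbf X^*$ and the responses $\mathbf Y$ one computes statistics $W=(W_1,\ldots,W_p)$ with the \emph{flip-sign property}: exchanging columns $j$ and $j+p$ reverses the sign of $W_j$ and leaves the other coordinates unchanged. \citet{xie18} use the Lasso coefficient difference
\begin{equation}\label{lcd}
W_j=|\hat\beta_j|-|\hat\beta_{j+p}|,
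\end{equation}
where $\hat\beta$ is a Lasso fit of $\mathbf Y$ on $\mathbf X^*$. As usual, the fit must treat the columns symmetrically. If the minimizer is not unique, one may take the one of least Euclidean norm. Exchanging two columns then exchanges their coefficients and changes no prediction, so \eqref{lcd} has the flip-sign property, also when the penalty is chosen by cross-validation on folds fixed in advance.

Fix $q\in(0,1)$. For $0<t\le\infty$ put
\[
P_t=\#\{j:W_j\ge t\},\qquad N_t=\#\{j:W_j\le -t\},
\]
and let $\mathcal W$ be the set of nonzero values among $|W_1|,\ldots,|W_p|$. The procedure selects
\begin{equation}\label{T}
\hS=\{j:W_j\ge T\},\qquad T=\min\{t\in\mathcal W:\ 1+N_t\le qP_t\},
\end{equation}
where $\min\emptyset=\infty$. Restricting $t$ to $\mathcal W$ loses nothing. If any $t>0$ satisfies $1+N_t\le qP_t$, then so does the least element of $\mathcal W\cap[t,\infty)$, which has the same counts, and so every $j$ with $W_j\ge t$ is selected.

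\subsection{Ising Model and Multivariate Bernoulli Distribution}
A multivariate Bernoulli law on $\{0,1\}^p$ has the form
\[
F(x)\ \propto\ \exp\Big\{\sum_{\emptyset\ne J\subset\{1,\ldots,p\}}f^J\prod_{j\in J}x_j\Big\},
\]
and it is an Ising model if $f^J=0$ for $|J|>2$. We assume that $X$ has a known law $F$ of this form, and use only that $F(x)>0$ for every $x$. The conditional law $K(\cdot\mid x)$ of $Y$ given $X=x$ is therefore defined for every $x$, and $j$ is null exactly when $K(\cdot\mid x)$ does not depend on $x_j$.

\subsection{Two Transformations}
By a \emph{table} we mean a strictly positive probability mass function $\mu$ on a cube $\{0,1\}^I$. For $J\subset I$, let $\mu_J$ be its margin on the coordinates in $J$, and put
\[
\chi_J(z)=\prod_{j\in J}(2z_j-1),\qquad \ell_J(\mu)=\sum_{z\in\{0,1\}^I}\chi_J(z)\log\mu(z).
\]
For nonempty $J$, the multivariate logistic and log-linear parameters of $\mu$ are, respectively,
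\[
\eta^J(\mu)=\ell_J(\mu_J),\qquad \gamma^J(\mu)=2^{|J|-|I|}\ell_J(\mu).
\]
These are the log odds ratios in Section 2.3 of \citet{xie18}. The coordinates outside $J$ are removed by summation in $\eta^J$ and by a geometric mean in $\gamma^J$.

\section{Binary Knockoff Procedure}
\subsection{Exact Construction of Binary Knockoffs}
Let $\sigma_j$ be the transposition of $j$ and $j+p$. The construction of \citet{xie18} can be grouped into three steps.
\begin{itemize}
\item \textbf{Step 1:} Choose a number $\xi^J$ for each nonempty $J\subset\{1,\ldots,2p\}$, such that
\begin{equation}\label{xi}
\xi^J=\eta^J(F)\ \text{ for }J\subset\{1,\ldots,p\},\qquad \xi^{\sigma_jJ}=\xi^J\ \text{ for all }j\text{ and }J.
\end{equation}
\item \textbf{Step 2:} Find a table $\pi$ on $\{0,1\}^{2p}$ with $\eta^J(\pi)=\xi^J$ for $|J|\le p$ and $\gamma^J(\pi)=\xi^J$ for $|J|>p$.
\item \textbf{Step 3:} Given the data, draw the knockoffs independently, using the probabilities $\pi(x,\cdot)/F(x)$ for an observation with features $x$.
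\end{itemize}
Xie and Chan give all $\xi^J$ with $|J|>p$ a common value, which \eqref{xi} allows. As they point out, Step 2 may fail to produce a valid table. Their theorem, like ours, concerns the knockoffs sampled when it succeeds.

The next lemma shows that Step 3 is well defined and gives exchangeable knockoffs. It rests on the known fact that mixed parameters determine a table \citep{glonek96,bergsma02}. We prove this by the usual monotonicity argument for exponential families \citep[cf.][]{barndorff78}.

\begin{lemma}\label{lem:swap}
The table $\pi$ has $X$-margin $F$ and is invariant under every $\sigma_j$.
\end{lemma}
\begin{proof}
Two tables $\mu,\nu$ on $\{0,1\}^I$ are equal if, for every nonempty $J\subset I$, either $\mu_J=\nu_J$ or $\ell_J(\mu)=\ell_J(\nu)$. Indeed, the functions $\chi_J$ form an orthogonal basis, so
\[
\sum_z\big(\mu(z)-\nu(z)\big)\log\frac{\mu(z)}{\nu(z)}
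=2^{-|I|}\sum_{J\subset I}\big(\mean_\mu\chi_J-\mean_\nu\chi_J\big)\big(\ell_J(\mu)-\ell_J(\nu)\big)=0,
\]
and each term on the left is positive unless $\mu(z)=\nu(z)$.

By induction on $|I|$, it follows that the parameters $\eta^J$ with $J\subset I$ determine the margin on $I$. Thus the $X$-margin of $\pi$ is $F$, and $\xi$ determines all margins on at most $p$ coordinates. Since $\xi$ also gives $\ell_J(\pi)$ for $|J|>p$, it determines $\pi$. The table obtained from $\pi$ by applying $\sigma_j$ has parameters $\xi^{\sigma_jJ}=\xi^J$, so it equals $\pi$.
\end{proof}

\subsection{Theoretical Results}
We begin with FDR control. Define a second threshold by moving the $1$ in \eqref{T} from the negative count to the positive count:
\begin{equation}\label{tau}
\tau=\min\{t\in\mathcal W:\ N_t\le q(1+P_t)\}.
\end{equation}

\begin{theorem}\label{thm:fdr}
Let $X$ follow a known Ising or multivariate Bernoulli law, let $\tilde X$ come from the exact construction, and let $W$ have the flip-sign property. For all $n$ and $p$ and every conditional law of $Y$ given $X$, the selection \eqref{T} satisfies
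\begin{equation}\label{identity}
\fdr=\mean\left[\frac{\#\{j\notin\cS:\ W_j\le-\tau\}}{1+P_\tau}\right]\le q.
\end{equation}
\end{theorem}
\begin{proof}
Fix a null $j$. Let $W'$ be $W$ with the sign of $W_j$ reversed, and mark by a prime anything computed from $W'$. One observation has law $\pi(x,\tilde x)K(dy\mid x)$. Exchanging $x_j$ and $\tilde x_j$ preserves the first factor by Lemma~\ref{lem:swap}, and the second because $j$ is null. Making this exchange in all $n$ independent observations shows that $W'$ has the same law as $W$.

For $0<t\le W_j$, the reversal moves one index from the positive count to the negative count:
\[
1+N_t=N'_t,\qquad P_t=1+P'_t.
\]
For these $t$, the inequality defining $T$ is therefore the inequality defining $\tau'$. As $\mathcal W'=\mathcal W$, we have $T\le W_j$ if and only if $\tau'\le W_j$, and in that case $T=\tau'$. Since $W_j=-W'_j$, this gives
\begin{equation}\label{flip}
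\frac{\one\{W_j\ge T\}}{P_T}=\frac{\one\{W'_j\le-\tau'\}}{1+P'_{\tau'}}.
\end{equation}
Take expectations, drop the primes, and sum over the null $j$. This is the equality in \eqref{identity}. The ratio there is at most $N_\tau/(1+P_\tau)$, which is at most $q$ by \eqref{tau}.
\end{proof}

Ties and zeros among the $W_j$ need no separate treatment. Both sides of \eqref{flip} vanish when $W_j\le0$, and $N_\tau=0$ when $\tau=\infty$. The proof of the main theorem is now complete, and the rest of this section is independent of it.

We turn to power in the linear model $Y=X\beta+\epsilon$. Put $s=|\cS|$, $b=\min_{j\in\cS}|\beta_j|$ and $\beta_T=(\beta,0)\in\mathbb R^{2p}$. Let $W$ be given by \eqref{lcd}, where $\hat\beta$ minimizes $(2n)^{-1}\|\mathbf Y-\mathbf X^*\alpha\|_2^2+\lambda\|\alpha\|_1$ over $\alpha$. We use the following conditions, with fixed constants $\sigma,\phi>0$.
\begin{itemize}
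\item \textbf{Condition 1:} The errors are i.i.d., independent of $\mathbf X^*$, and satisfy $\mean e^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$.
\item \textbf{Condition 2:} $a_n:=b\sqrt{n/\log p}\to\infty$.
\item \textbf{Condition 3:} $qs\ge1$.
\item \textbf{Condition 4:} With $\Sigma_0=\mean[X^{*T}X^*]$, we have $\phi^2\|\alpha_\cS\|_1^2\le s\,\alpha^T\Sigma_0\alpha$ for all $\alpha\in\mathbb R^{2p}$ such that $\|\alpha_{\cS^c}\|_1\le3\|\alpha_\cS\|_1$.
\end{itemize}
Conditions 1, 2 and 4 are those of \citet{xie18}. Their third condition, taken from \citet{fan20}, asks that $|\hS|\ge cs$ with probability tending to one, for some $c\in(2/(qs),1)$. It forces $qs>2$ and so implies ours. We work in the regime
\begin{equation}\label{regime}
p\to\infty,\qquad \lambda=C\sqrt{(\log p)/n}\ \text{ with fixed }C\ge4\sigma,\qquad 64s\sqrt{(\log p)/n}\le\phi^2.
\end{equation}
These requirements do not appear in the statement of Theorem 2 of \citet{xie18}, but up to constants its proof uses all three. The last is what lets that proof pass from $\Sigma_0$ to the sample Gram matrix. We make no claim about power outside \eqref{regime}.

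\begin{theorem}\label{thm:power}
Assume Conditions 1--4 and \eqref{regime}. For all large $n$, with probability at least $1-5/p$,
\[
\frac{|\hS\cap\cS|}{s}\ge1-\frac{48C}{\phi^2a_n}.
\]
In particular, the power $\mean|\hS\cap\cS|/s$ tends to one.
\end{theorem}

The proof uses two lemmas. The first is deterministic. Where \citet{fan20} and \citet{xie18} analyze the statistics next to $T$ by cases, it checks that the single threshold $b/2$ passes. Exhibiting a passing threshold is a familiar way to force selections; see, for example, Lemma 2 of \citet{zhang26}.

\begin{lemma}\label{lem:count}
Let $\hat\beta\in\mathbb R^{2p}$ be arbitrary, define $W$ by \eqref{lcd}, and put $\Delta=\|\hat\beta-\beta_T\|_1$. If $qs\ge1$ and $\Delta\le qsb/4$, then $|\cS\setminus\hS|\le2\Delta/b$.
\end{lemma}
\begin{proof}
Put $t=b/2$ and $M=\#\{j\in\cS:W_j<t\}$. By the triangle inequality, $\sum_j\big|W_j-|\beta_j|\big|\le\Delta$. An index counted by $M$ or by $N_t$ contributes at least $t$ to this sum, and one counted by both contributes at least $3t$. Hence the integer $k=M+N_t$ satisfies $k\le\Delta/t\le qs/2$. Then $1+k\le\max(1,2k)\le qs$, so
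\[
1+N_t\le qs-M\le q(s-M)\le qP_t.
\]
Every $j$ with $W_j\ge t$ is therefore selected, and at most $M\le2\Delta/b$ signals are missed.
\end{proof}

The second lemma is the standard Lasso error bound, with its standard proof \citep[Chapter 6]{bv11}.

\begin{lemma}\label{lem:lasso}
Under Conditions 1 and 4 and \eqref{regime}, for $p\ge2$ we have $\|\hat\beta-\beta_T\|_1\le24s\lambda/\phi^2$ with probability at least $1-5/p$.
\end{lemma}
\begin{proof}
Let $\Sigma_1=\mathbf X^{*T}\mathbf X^*/n$. The entries of $\mathbf X^*$ are $0$ or $1$. By the sub-Gaussian tail bound, Hoeffding's inequality and union bounds, the inequalities
\[
\|\mathbf X^{*T}\epsilon/n\|_\infty\le\frac\lambda2,\qquad \max_{j,k}|(\Sigma_1-\Sigma_0)_{jk}|\le\frac{\phi^2}{32s}
\]
fail with probabilities at most $4pe^{-n\lambda^2/(8\sigma^2)}\le4/p$ and $8p^2e^{-8\log p}\le1/p$, respectively. Suppose that both hold. Put $\delta=\hat\beta-\beta_T$, $u=\|\delta_\cS\|_1$ and $v=\|\delta_{\cS^c}\|_1$. Comparing the objective at $\hat\beta$ and at $\beta_T$ gives
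\[
0\le\delta^T\Sigma_1\delta\le\lambda(u+v)+2\lambda(u-v)=\lambda(3u-v).
\]
Thus $v\le3u$, and Condition 4 yields
\[
3\lambda u\ge\delta^T\Sigma_1\delta\ge\frac{\phi^2u^2}{s}-\frac{\phi^2(4u)^2}{32s}=\frac{\phi^2u^2}{2s}.
\]
Hence $\|\delta\|_1\le4u\le24s\lambda/\phi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
On the event of Lemma~\ref{lem:lasso} we have $2\Delta/b\le48Cs/(\phi^2a_n)$. This is at most $qs/2$ once $a_n\ge96C/(q\phi^2)$, and Lemma~\ref{lem:count} then applies.
\end{proof}

Lemma~\ref{lem:count} does not involve the model for $Y$. In logistic regression it likewise turns any high-probability bound $\|\hat\beta-\beta_T\|_1=O\big(s\sqrt{(\log p)/n}\big)$ into asymptotic power one under Conditions 2 and 3. For their Theorem 3, \citet{xie18} take such a bound from \citet{ravikumar10}. We do not reprove that bound.

\section{A Numerical Example}
The two ratios that Theorem~\ref{thm:fdr} compares have the same mean but different laws. Take $q=1/2$ and three null features with $|W_1|>|W_2|>|W_3|>0$, so that the eight sign patterns are equally likely.
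\[
\begin{array}{c|cccccccc}
\text{signs}&{+}{+}{+}&{+}{+}{-}&{+}{-}{+}&{-}{+}{+}&{+}{-}{-}&{-}{+}{-}&{-}{-}{+}&{-}{-}{-}\\ \hline
|\hS\setminus\cS|/|\hS|&1&1&0&0&0&0&0&0\\
N_\tau/(1+P_\tau)&0&1/3&1/3&1/3&1/2&1/2&0&0
\end{array}
\]
Both rows average to $1/4$. Identity \eqref{flip} passes the share $1/|\hS|$ of each false discovery to the pattern in which its sign is reversed, and no pattern receives more than $q$ in total.

\section{Conclusions and Discussions}
FDR control for the Binary Knockoff procedure follows from two facts. Symmetric mixed parameters determine a symmetric table, and reversing one sign turns the rule \eqref{T} into the rule \eqref{tau}. The second fact has nothing to do with binary features. Formula \eqref{identity} holds whenever the law of $W$ is unchanged by reversing any one null sign, so it applies to fixed-X and Model-X knockoffs in general.

The argument also covers biased signs, the setting for which \citet{barber20} devised their method. Suppose that, for each null $j$, the conditional probability of $W_j>0$ given $|W_j|$ and the other statistics is at most $\Gamma$ times that of $W_j<0$. By \eqref{flip}, there is a single nonnegative function $h_j$ of these conditioning variables such that
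\[
\frac{\one\{W_j\ge T\}}{P_T}=h_j\one\{W_j>0\},\qquad \frac{\one\{W_j\le-\tau\}}{1+P_\tau}=h_j\one\{W_j<0\}.
\]
Taking expectations and summing recovers the known bound $\fdr\le\Gamma q$.

We have not addressed when Step 2 has a solution or how to compute it for large $p$. Nor have we analyzed the second-order approximation of \citet{xie18}, for which exact exchangeability can fail.

\end{document}
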